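\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\title{\sc Optimal Block Triangular Methods for Stochastic Galerkin Systems: the Worst-Case Number of Mean Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to absolute constants, how many solves with the mean stiffness matrix are needed in the worst case to reduce the energy error of a stochastic Galerkin diffusion system by a factor of four. The stochastic space, the probability law and the form of the scalar coefficient are arbitrary, provided that the local Galerkin matrices of the coefficient lie in a given compact set of positive definite matrices. The answer is the supremum, over mixtures of these matrices, of the trace of the square root of the ratio of their arithmetic and harmonic means. A randomized block triangular iteration attains this count in mean square on every mesh. For a layered medium in the plane and a suitable load, no method built from mean solves and pointwise operations does better. Arithmetic outside the mean solves is not counted. For lognormal coefficients whose logarithm has variance at most $\sigma^2$, and polynomials of total degree $p$ in $m$ variables, $O(\exp(\sigma^2p/(m+1)))$ mean solves per chaos mode suffice. For fixed $\sigma$, block diagonal preconditioning needs at least $\exp((2+o(1))\sigma\sqrt p)$ iterations in the worst case.
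\end{abstract}

\section{Introduction}

The stochastic Galerkin method \cite{ghanem-spanos, btz} turns a diffusion equation with a random coefficient into $N$ coupled deterministic equations, one for each chaos mode. Most solvers for this system reuse a code for the deterministic problem with the mean coefficient. We call one use of that code, for one right-hand side, a \emph{mean solve}. It is the only operation in these solvers that carries a field across the physical domain.

The block diagonal preconditioner \cite{ghanem-kruger, powell-elman} and the Kronecker product preconditioner \cite{ullmann} perform $N$ independent mean solves in each iteration, and they deteriorate as the variance grows. Zheng, Lin and Xu \cite{zlx} proposed a block triangular preconditioner, in which later solves use the results of earlier ones. It was the better choice in their experiments at large variance, although its iteration counts also grew. They placed the preconditioned spectrum in $(0,1]$ and gave a quantitative lower bound for polynomials of degree one. Related hierarchical and truncation preconditioners are studied in \cite{sgp, pultarova, bly}. Kub\'inov\'a and Pultarov\'a \cite{kp} derived guaranteed spectral bounds for several block preconditioners from the Galerkin matrices of the coefficient at single points. Solvers based on matrix equations are surveyed in \cite{simoncini}.

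These analyses concern particular preconditioners and proceed through extreme eigenvalues. They do not say how much can be gained by letting the mean solves depend on one another, or what the best such method costs. The known complexity bounds for positive definite systems \cite{nemirovski-yudin, dem} do not say so either, since they count products with the whole matrix and ignore its blocks.

In this work we answer both questions. Let $C(x)$ be the $N\times N$ Galerkin matrix of the coefficient at the point $x$, divided by the mean coefficient. Assume that $C(x)$ lies in a compact set $\cC$ of positive definite matrices. For a finite list of matrices from $\cC$, with arithmetic mean $\overline C$ and harmonic mean $\underline C$, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\underline C^{-1}\overline C$, and put
\begin{equation}
F(\cC)=\sup_{\text{lists}}\ \sum_{j=1}^N\sqrt{\lambda_j}.
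\label{def-F}
\end{equation}
We prove two matching statements.
\begin{itemize}
\item A randomized block triangular iteration reaches relative energy error $\varepsilon$, in root mean square, with at most $(51+12\ln(1/\varepsilon))F(\cC)$ mean solves. This holds for every domain, mesh and load (Theorem \ref{thm-upper}).
\item There are a layered coefficient on the unit square, a uniform mesh and a load for which every method built from mean solves and pointwise operations needs more than $F(\cC)/20$ mean solves to reach relative error $1/4$ (Theorem \ref{thm-lower}). The method may be adaptive or randomized.
\end{itemize}
No smoothness in $x$, independence of the random variables, or structure of the stochastic space is assumed.

Because $F(\cC)$ is a trace, it can be far smaller than $N$ times the square root of a condition number. Consider a lognormal coefficient whose logarithm has variance at most $\sigma^2$, and polynomials of total degree $p$ in $m$ variables. We show that $F(\cC)$ equals the Laguerre polynomial $L_p^{(m)}(-\sigma^2)$ within a factor $e^{\sigma^2/2}$. For fixed $\sigma>0$, a bounded number of mean solves per mode is therefore enough if and only if $p=O(m)$. Block diagonal and Kronecker product preconditioning need at least $\exp((2+o(1))\sigma\sqrt p)$ iterations in the worst case. Thus the advantage of triangular over diagonal methods, observed in \cite{zlx} as a factor of about two in iteration counts, can exceed every power of $p$.

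The results have definite limits. Only mean solves are counted, and our iteration does more local arithmetic per solve than the usual preconditioners. The lower bound is for fixed accuracy and for general loads, such as the residuals passed to a preconditioner. It does not cover methods that solve with other coefficients, or multigrid applied to the coupled system.

Several ingredients come from elsewhere. The residual in our iteration is that of the reference medium schemes for composites \cite{moulinec-suquet, eyre-milton}, and (\ref{key-identity}) below is a form of the energy identity behind the Eyre--Milton scheme. Rates governed by traces are familiar from randomized coordinate and sketching methods \cite{leventhal-lewis, gower-richtarik, aqry}. Layered media are the classical examples that realize the arithmetic and harmonic means \cite{milton}. Formula (\ref{fidelity}) is a standard variational formula for the fidelity of two matrices \cite{bjl}. Lemma \ref{lem-trace} is a matrix form of the bound for point evaluation in spaces of rational functions \cite{ahern-clark}. To our knowledge the iteration, the lower bound and their agreement are new.

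Section \ref{sec-model} introduces the discrete problem. Section \ref{sec-structure} defines the class of methods and gives a dual formula for $F(\cC)$. The iteration is described in Section \ref{sec-method} and analyzed in Section \ref{sec-convergence}. Section \ref{sec-lower} proves the lower bounds, and Section \ref{sec-examples} treats lognormal and Karhunen--Lo\`eve coefficients.

\section{Model problem and stochastic Galerkin discretization}
\label{sec-model}

Let $D\subset\R^d$ be a bounded domain and $\xi$ a random vector with law $\rho$. The model problem is
\[
-\nabla\cdot(a(x,\xi)\nabla u(x,\xi))=f(x,\xi)\quad\text{in }D,\qquad u=0\quad\text{on }\partial D.
\]
The mean $\bar a(x)=\int a(x,\xi)\,\mathrm d\rho$ is assumed to be bounded above and below by positive constants. Let $X_h\subset H_0^1(D)$ and $\Xi\subset L^2_\rho$ be finite dimensional spaces, and let $\psi_1,\dots,\psi_N$ be an orthonormal basis of $\Xi$. The \emph{local matrix} of the coefficient is
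\[
C(x)_{ij}=\frac1{\bar a(x)}\int a(x,\xi)\psi_i(\xi)\psi_j(\xi)\,\mathrm d\rho .
\]

We fix a nonempty compact set $\cC$ of symmetric positive definite (SPD) matrices, each of the form $[\int\alpha\psi_i\psi_j\,\mathrm d\rho]$ for some function $\alpha(\xi)$ with mean one. A coefficient is \emph{of class $\cC$} if $C(x)\in\cC$ for almost every $x$. The class prescribes the random variables that may occur at a point, but not their arrangement in space.

A \emph{field} is a function $e\in L^2(D;\R^{N\times d})$. For fields $e,e'$ and a bounded SPD matrix function $M(x)$ we write
\[
(e,e')=\int_D\bar a\,\tr(e^Te')\,\mathrm dx,\qquad \|e\|^2=(e,e),\qquad\|e\|_M^2=(Me,e).
\]
The Galerkin problem is to find $u\in X_h^N$ with
\begin{equation}
(C\nabla u,\nabla w)=f(w):=\sum_{j=1}^Nf_j(w_j)\qquad\forall\, w\in X_h^N .
\label{galerkin}
\end{equation}
Here the $f_j$ are arbitrary linear functionals on $X_h$. We write (\ref{galerkin}) as $Au=f$ and measure errors in the energy norm $\|w\|_A=\|\nabla w\|_C$.

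\section{Matrix structures and iterative solvers}
\label{sec-structure}

\subsection{Block triangular structure}

For a bounded Borel function $c:\cC\to\R$, let $K[c]$ be the stiffness matrix on $X_h$ with coefficient $\bar a(x)c(C(x))$. The mean stiffness matrix is $K_0=K[1]$, and the blocks of $A$ are $K[C_{ij}]$.

\begin{definition}
A \emph{block triangular method of length $Q$} computes $z_1,\dots,z_Q\in X_h$ from
\begin{equation}
K_0z_n=\sum_{j=1}^NB_{nj}f_j+\sum_{i<n}K[c_{ni}]z_i,\qquad n=1,\dots,Q,
\label{method}
\end{equation}
and returns $\tilde u_j=\sum_nY_{jn}z_n$. The matrices $B,Y$ and the functions $c_{ni}$ may depend on the problem in any way. The method has \emph{depth $k$} if its solves can be divided into $k$ consecutive rounds such that $c_{ni}=0$ whenever $n$ and $i$ are in the same round.
\end{definition}

Equation (\ref{method}) is one block lower triangular system with $Q$ diagonal blocks $K_0$. It describes a whole run of a solver from a zero initial guess, rather than one iteration. Since its coefficients are unrestricted, they may come from inner products, from singular value decompositions or from random choices.

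For example, CG or GMRes with $k$ applications of a preconditioner $S\otimes K_0$ has depth $k$ and length $kN$. Block Gauss--Seidel and hierarchical preconditioners are included when all their inner solves are reduced to solves with $K_0$. So are low-rank truncations of these methods, and methods that apply $C(x)^{-1}$ pointwise to gradients.

If $W$ is an invertible $N\times N$ matrix, the substitution
\begin{equation}
C\to W^TCW,\qquad u\to W^{-1}u,\qquad f\to W^Tf
\label{basis}
\end{equation}
preserves (\ref{galerkin}), the energy norm, the eigenvalues in (\ref{def-F}), and the class of methods of a given length or depth. We use it to normalize matrices.

\subsection{Arithmetic and harmonic means}

For a list $C_1,\dots,C_q\in\cC$, in which repetitions are allowed, the means in (\ref{def-F}) are
\[
\overline C=\frac1q\sum_{i=1}^qC_i,\qquad\underline C=\Big(\frac1q\sum_{i=1}^qC_i^{-1}\Big)^{-1}.
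\]
The next lemma connects the worst list with the best constant reference matrix. It is the reason that the upper and lower bounds agree.

\begin{lemma}
\label{lem-dual}
With the minimum taken over SPD matrices $S$,
\begin{equation}
F(\cC)=\frac12\min_S\max_{C\in\cC}\tr(S^{-1}C+SC^{-1}).
\label{dual}
\end{equation}
In particular,
\begin{equation}
N\le F(\cC)\le\Big(\max_{C\in\cC}\tr C\ \max_{C\in\cC}\tr C^{-1}\Big)^{1/2}.
\label{simple}
\end{equation}
\end{lemma}

\begin{proof}
For SPD matrices $U$ and $V$ we have
\begin{equation}
\min_S\tr(S^{-1}V+SU)=2\sum_j\sqrt{\lambda_j(UV)} .
\label{fidelity}
\end{equation}
Indeed, a congruence reduces this to $U=I$, and then
$\tr(S^{-1}V+S)-2\tr V^{1/2}=\|S^{-1/2}V^{1/2}-S^{1/2}\|_F^2$.

The maximum in (\ref{dual}) is the maximum of $\tr(S^{-1}V+SU)$ over $(V,U)$ in the convex hull of $\{(C,C^{-1}):C\in\cC\}$. This hull is compact, and the trace is continuous, convex in $S$ and linear in $(V,U)$. By the minimax theorem \cite{sion}, the infimum over $S$ and the maximum may be exchanged. The pairs $(\overline C,\underline C^{-1})$ are dense in the hull, so (\ref{fidelity}) gives (\ref{dual}). The infimum is attained because the trace tends to infinity when $S$ or $S^{-1}$ is unbounded.

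The lower bound in (\ref{simple}) comes from a list of one matrix. The upper bound comes from the best $S$ of the form $sI$.
\end{proof}

\section{A randomized block triangular method}
\label{sec-method}

Choose an SPD matrix $S$ and a number $\Phi$ such that $\tr(S^{-1}C+SC^{-1})\le2\Phi$ on $\cC$. By Lemma \ref{lem-dual} we have $\Phi\ge N$, and $\Phi=F(\cC)$ is possible. This choice depends only on $\cC$. After (\ref{basis}) with $W=S^{-1/2}$, we may assume that $S=I$. Then
\begin{equation}
M:=C+2I+C^{-1}\quad\text{satisfies}\quad\tr M\le4\Phi .
\label{def-M}
\end{equation}

For a field $e$, define $v(e)\in X_h^N$ and the residual field $r(e)$ by
\begin{equation}
(\nabla v(e),\nabla w)=f(w)+((I-C)e,\nabla w)\quad\forall\, w\in X_h^N,\qquad r(e)=e-\nabla v(e).
\label{def-v}
\end{equation}
Computing $v(e)$ takes $N$ mean solves. Computing one combination $g^Tv(e)$, with $g\in\R^N$, takes only one.

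Given $0<\varepsilon<1$, set
\[
\gamma=\frac1{12\Phi},\qquad n_0=\lceil\gamma^{-1}\ln(1/\varepsilon)\rceil,\qquad n_1=\lceil4/\gamma\rceil .
\]
Starting from $e_0=0$, the method consists of the following two steps.
\begin{itemize}
\item For $n=0,\dots,n_0+n_1-1$, draw $g_n$ uniformly from $\{-1,1\}^N$, independently of the past. Compute $g_n^Tv(e_n)$ by one mean solve, and set
\begin{equation}
e_{n+1}=e_n-\gamma\,(I+C^{-1})\,g_n\,g_n^Tr(e_n).
\label{iteration}
\end{equation}
\item Let $\bar e$ be the average of $e_n$ over $n_0\le n<n_0+n_1$. Return $\tilde u=v(\bar e)$.
\end{itemize}
The fields $e_n$ need not be gradients. The second step restores a conforming function.

By induction, each row of $e_n$ is a combination of the gradients of earlier solves, with coefficients that are continuous functions of $C(x)$. Hence the method has the form (\ref{method}), with length $n_0+n_1+N$.

\begin{remark}
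Besides its mean solve, a step needs $C(x)g_n$ and $C(x)^{-1}g_n$ at each quadrature point, and it updates all $N$ rows of the field. This work is local in space, but it is at least proportional to $N\dim X_h$. We do not claim that the total number of arithmetic operations is optimal.
\end{remark}

\section{Convergence analysis}
\label{sec-convergence}

The analysis rests on one identity and one moment bound.

\begin{lemma}
\label{lem-step}
Let $e$ be a field, $\delta=e-\nabla u$ and $r=r(e)$. Let $g$ be uniform on $\{-1,1\}^N$. Then
\begin{align}
((I+C)\delta,r)&=\|\delta\|_C^2+\|r\|^2,\label{key-identity}\\
\E\,\|gg^Tr\|_M^2&\le\gamma^{-1}\|r\|^2.\label{moment}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\nabla X_h^N$. From (\ref{galerkin}) and (\ref{def-v}), $\nabla v(e)=\nabla u+\Pi(I-C)\delta$. Therefore
\[
r=(I-\Pi)\delta+\Pi C\delta ,
\]
and the two terms are orthogonal. It follows that
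\[
((I+C)\delta,r)=\|(I-\Pi)\delta\|^2+\|\Pi C\delta\|^2+(C\delta,\Pi\delta)+(C\delta,(I-\Pi)\delta),
\]
which is (\ref{key-identity}).

For an SPD matrix $M$ and $y\in\R^N$,
\[
\E\,[(g^TMg)(g^Ty)^2]=(\tr M)|y|^2+2\sum_{i\ne j}M_{ij}y_iy_j\le3(\tr M)|y|^2 .
\]
Apply this to the columns of $r(x)$, use (\ref{def-M}), and integrate to obtain (\ref{moment}).
\end{proof}

The term $\|r\|^2$ in (\ref{key-identity}) absorbs the variance caused by using only one solve. The term $\|\delta\|_C^2$ is then left over as a contraction. This gives the first main result.

\begin{theorem}
\label{thm-upper}
For every $D$ and $X_h$, every coefficient of class $\cC$, every load and every $0<\varepsilon<1$, the method of Section \ref{sec-method} satisfies
\[
\E\,\|\tilde u-u\|_A^2\le\varepsilon^2\|u\|_A^2
\]
and uses at most $(51+12\ln(1/\varepsilon))\Phi$ mean solves. With the minimizer $S$ in (\ref{dual}), one can take $\Phi=F(\cC)$.
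\end{theorem}

\begin{proof}
The number of solves is at most $12\Phi\ln(1/\varepsilon)+48\Phi+2+N$, and $\Phi\ge N\ge1$.

Put $\delta_n=e_n-\nabla u$ and $r_n=r(e_n)$. Note that $\|(I+C^{-1})e\|_C=\|e\|_M$ for every field $e$, and that $\E\,g_ng_n^T=I$. If $\E_n$ is the expectation given $g_0,\dots,g_{n-1}$, then (\ref{iteration}) and Lemma \ref{lem-step} give
\begin{align}
\E_n\|\delta_{n+1}\|_C^2
&=\|\delta_n\|_C^2-2\gamma((I+C)\delta_n,r_n)+\gamma^2\,\E_n\|g_ng_n^Tr_n\|_M^2\nonumber\\
&\le(1-2\gamma)\|\delta_n\|_C^2-\gamma\|r_n\|^2 .
\label{contraction}
\end{align}
Write $\rms{\cdot}_C=(\E\|\cdot\|_C^2)^{1/2}$, and similarly for $M$. Let $\epsilon_0=\rms{\delta_{n_0}}_C$. Since $\delta_0=-\nabla u$, inequality (\ref{contraction}) implies $\epsilon_0\le\varepsilon\|u\|_A$. With all sums below taken over $n_0\le n<n_0+n_1$, it also implies
\begin{equation}
\rms{\delta_n}_C\le(1-\gamma)^{n-n_0}\epsilon_0\quad(n\ge n_0),\qquad\gamma\sum\E\|r_n\|^2\le\epsilon_0^2 .
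\label{tail}
\end{equation}

Let $\bar\delta$ and $\bar r$ be the averages of $\delta_n$ and $r_n$ over the same range. Since $r(\cdot)$ is affine, $\nabla(\tilde u-u)=\bar\delta-\bar r$. The first bound in (\ref{tail}) gives $\rms{\bar\delta}_C\le\epsilon_0/(\gamma n_1)$. To estimate $\bar r$, write
\[
n_1\bar r=\sum g_ng_n^Tr_n+\sum(I-g_ng_n^T)r_n .
\]
By (\ref{iteration}), the first sum has $M$-norm $\gamma^{-1}\|\delta_{n_0+n_1}-\delta_{n_0}\|_C$, whose root mean square is at most $2\epsilon_0/\gamma$. The terms of the second sum are martingale differences. By (\ref{moment}) and (\ref{tail}),
\[
\E\Big\|\sum(I-g_ng_n^T)r_n\Big\|_M^2\le\sum\E\|g_ng_n^Tr_n\|_M^2\le\epsilon_0^2/\gamma^2 .
\]
Hence $\rms{\bar r}_C\le\rms{\bar r}_M\le3\epsilon_0/(\gamma n_1)$. Altogether, $\rms{\nabla(\tilde u-u)}_C\le4\epsilon_0/(\gamma n_1)\le\epsilon_0$.
\end{proof}

\begin{remark}
The mean solves may be inexact. Suppose that $K_0^{-1}$ is replaced by $(K_0+K')^{-1}$, where $K'$ is symmetric and $0\preceq K'\preceq K_0/(8\Phi)$. Append $K'^{1/2}w$ to each gradient $\nabla w$, and let $C$ act as the identity on the new components. There $\tr M=4N\le4\Phi$. The new components do not enter the right side of (\ref{def-v}), so they need not be computed. The proof above therefore applies to the inexact method, viewed as an exact method for $A'=A+I\otimes K'$.

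Since $C\succeq I/(2\Phi)$, we have $A\preceq A'\preceq\frac54A$. The solution $u'$ of $A'u'=f$ thus satisfies $\|u'-u\|_A\le\frac14\|u\|_A$ and $\|u'\|_{A'}\le\|u\|_A$. A run with $\varepsilon=1/4$ halves the root mean square error, and it can be repeated on the residual. A symmetric multigrid V-cycle with a fixed contraction number gives the required accuracy in an even number $O(\log(2\Phi))$ of cycles.
\end{remark}

\section{Lower bounds}
\label{sec-lower}

On a layered medium, a Fourier transform along the layers turns a block triangular method into a matrix-valued rational function of the frequency. Triangularity forces its poles to be those of the mean problem, each repeated $Q$ times. We first show that this limits how sharply its trace can peak at frequency zero. We then show that the exact solution operator has $N$ peaks, of relative widths at most about $\lambda_j^{-1/2}$. Throughout, $t(\theta)=2-2\cos\theta$.

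\subsection{A trace inequality}

\begin{lemma}
\label{lem-trace}
Let $X$ be a real square matrix whose eigenvalues $\mu$ are real and positive. Let $R(\theta)=Y(X+t(\theta)I)^{-1}B$, where $Y,B$ are real and $R$ is square. Then, with the eigenvalues counted by algebraic multiplicity,
\[
(\tr R(0))^2\le2\Big(\sum_\mu\sqrt{1+4/\mu}\Big)\ \frac1\pi\int_0^\pi\|R(\theta)\|_F^2\,\mathrm d\theta .
\]
\end{lemma}

\begin{proof}
The function $\zeta(\mu)=1+\mu/2-\sqrt{\mu+\mu^2/4}$ is analytic near $(0,\infty)$ and maps that interval into $(0,1)$. It satisfies $\zeta+\zeta^{-1}=\mu+2$ and $(1+\zeta)/(1-\zeta)=\sqrt{1+4/\mu}$. Put $P=\zeta(X)$ and $B_0=(P^{-1}-P)^{-1}B$. The Fourier series of the Poisson kernel gives
\[
R(\theta)=\sum_{k\in\mathbb Z}R_{|k|}e^{\mathrm ik\theta},\qquad R_k=YP^kB_0 .
\]
We claim that, for every $B_0$,
\begin{equation}
\Big(\sum_{k\ge0}\tr R_k\Big)^2\le\Big(\sum_\mu\sqrt{1+4/\mu}\Big)\sum_{k\ge0}\|R_k\|_F^2 .
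\label{one-sided}
\end{equation}

Restrict $P$ to the smallest invariant subspace that contains the range of $B_0$. This can only remove eigenvalues. On that subspace $\sum_{k\ge0}P^kB_0B_0^T(P^T)^k$ is positive definite, and a change of basis makes it the identity. Then $B_0B_0^T=I-PP^T$ and $\sum_{k\ge0}\|R_k\|_F^2=\|Y\|_F^2$. Since $I-PP^T=(I-P)+(I-P^T)-(I-P)(I-P^T)$,
\[
\|(I-P)^{-1}B_0\|_F^2=\tr\big[(I-P)^{-1}+(I-P^T)^{-1}-I\big]\le\sum_\mu\frac{1+\zeta(\mu)}{1-\zeta(\mu)} .
\]
Now (\ref{one-sided}) is the Cauchy--Schwarz inequality for $\tr(Y(I-P)^{-1}B_0)$.

Replacing $B_0$ by $PB_0$ gives (\ref{one-sided}) with both sums over $k\ge1$. Add the two inequalities, and use $(y+y')^2\le2y^2+2y'^2$ and Parseval's identity.
\end{proof}

\subsection{Layered media}

Fix a list $C_1,\dots,C_q\in\cC$. By (\ref{basis}) we may assume that
\[
\underline C=I,\qquad\overline C=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad\lambda_1\ge\dots\ge\lambda_N .
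\]
Extend the list to all $i\in\mathbb Z$ by $C_{1-i}=C_i$ and $C_{i+2q}=C_i$. Divide $D=(0,1)^2$ into $n^2$ equal squares, cut each square along a diagonal, and let $X_h$ be the space of piecewise linear functions that vanish on $\partial D$. Take $\bar a=1$ and $C(x)=C_i$ in the $i$th column of squares.

For a function $c$ on $\cC$, write $c_i=c(C_i)$ and define
\[
(\sK[c]v)_i=c_i(v_i-v_{i-1})+c_{i+1}(v_i-v_{i+1}),\qquad(\sM[c]v)_i=\tfrac12(c_i+c_{i+1})v_i .
\]
In the nodal basis, with $v_0=v_n=0$, we have exactly
\begin{equation}
K[c]=\sK[c]\otimes I+\sM[c]\otimes\sK[1].
\label{separation}
\end{equation}
The same notation is used blockwise when $c$ is matrix-valued. In the second factor, $\sK[1]$ has orthonormal sine eigenvectors $\chi_k$ with eigenvalues $t(\theta_k)$, where $\theta_k=\pi k/n$ and $1\le k<n$.

In the first factor we use an invariant subspace that does not depend on $n$. For an integer $\ell\ge2$, let $\cV$ be the space of real sequences on $\mathbb Z$ with
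\begin{equation}
v_{-i}=-v_i,\qquad v_{i+2q}+v_{i-2q}=2\cos(\pi/\ell)\,v_i .
\label{bloch}
\end{equation}
The operators $\sK[c]$ and $\sM[c]$ commute with the reflection $i\mapsto-i$ and with the shift by $2q$, so they preserve $\cV$. The recurrence in (\ref{bloch}) has the $4q$ distinct characteristic roots $e^{\pm\mathrm i\kappa_s}$, where
\[
\kappa_s=\frac\pi{2q\ell}+\frac{\pi s}q,\qquad s=0,\dots,2q-1 .
\]
Hence the sequences $\phi_s(i)=\sqrt2\sin(\kappa_si)$ form a basis of $\cV$. They are orthonormal for the inner product $\langle v,v'\rangle$ given by the mean of $v_iv_i'$ over $1\le i\le2q\ell$. They satisfy $\sK[1]\phi_s=\mu_s\phi_s$ with $\mu_s=t(\kappa_s)$, and
\begin{equation}
\mu_0\to0\quad\text{as }\ell\to\infty,\qquad\mu_s\ge\mu_*:=t(\pi/(2q))\quad\text{for }s\ge1 .
\label{gap}
\end{equation}
We always take $n$ to be a multiple of $2q\ell$. Then $v_0=v_n=0$ on $\cV$, and $v\mapsto n^{-1/2}(v_1,\dots,v_{n-1})$ identifies $\cV$ isometrically with an invariant subspace of the first factor in (\ref{separation}).

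For $v\in\R^N\otimes\cV$, let $v^0\in\R^N$ be the coefficient of $\phi_0$. Define
\begin{align*}
\cE_\theta(v)&=\langle(\sK[C]+t(\theta)\sM[C])v,v\rangle,\\
H(\theta)&=\mu_0\,(I\otimes\phi_0^T)(\sK[C]+t(\theta)\sM[C])^{-1}(I\otimes\phi_0),
\end{align*}
where the operators act on $\R^N\otimes\cV$ and the transpose refers to $\langle\cdot,\cdot\rangle$. The Schur complement formula reads
\begin{equation}
\min\{\cE_\theta(v):v^0=w\}=\mu_0\,w^TH(\theta)^{-1}w .
\label{schur}
\end{equation}

\begin{lemma}
\label{lem-layers}
We have $H(0)=I$ and $0\prec H(\theta)\preceq I$. Moreover, for a fixed list and $\ell\to\infty$,
\[
\bar H_j:=\frac1\pi\int_0^\pi H_{jj}(\theta)\,\mathrm d\theta\le\sqrt{\mu_0/\lambda_j}+O(\mu_0).
\]
\end{lemma}

\begin{proof}
We have
\[
\phi_0(i)^2=1-\cos(2\kappa_0i),\qquad(\phi_0(i)-\phi_0(i-1))^2=\mu_0\big(1+\cos(\kappa_0(2i-1))\big).
\]
Since $\ell\ge2$, both cosines have mean zero on each residue class modulo $2q$. In particular,
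\begin{equation}
\langle\sM[C](w\otimes\phi_0),w\otimes\phi_0\rangle=w^T\Lambda w\qquad\text{for }w\in\R^N .
\label{parallel}
\end{equation}

To compute $H(0)$, put $\tau_i=\mu_0^{-1}(\phi_0(i)-\phi_0(i-1))w$. Define $v$ by $v_0=0$ and $v_i-v_{i-1}=C_i^{-1}\tau_i$. The increments are invariant under $i\mapsto1-i$, so $v$ is odd. They also satisfy the recurrence in (\ref{bloch}). The defect of $v$ in that recurrence is therefore constant and odd, hence zero. Thus $v\in\R^N\otimes\cV$, and $(\sK[C]v)_i=\tau_i-\tau_{i+1}=\phi_0(i)w$. It follows that
\[
w^TH(0)w=\mu_0\,\cE_0(v)=\mu_0\operatorname{mean}_i(\tau_i^TC_i^{-1}\tau_i)=w^T\underline C^{-1}w=|w|^2 .
\]
So $H(0)=I$. Since $\cE_\theta\ge\cE_0$, we also get $0\prec H(\theta)\preceq I$.

Now write an arbitrary $v$ as $v^0\otimes\phi_0+v'$, and choose $c_\pm>0$ with $c_-I\preceq C_i\preceq c_+I$. By (\ref{gap}),
\[
\langle\sM[C]v',v'\rangle\le\frac{c_+}{c_-\mu_*}\cE_0(v).
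\]
By (\ref{parallel}),
\[
\langle\sM[C]v,v\rangle\ge\tfrac12(v^0)^T\Lambda v^0-\langle\sM[C]v',v'\rangle .
\]
Let $t_*=c_-\mu_*/(2c_+)$, which is independent of $\ell$, and let $t'=\min(t(\theta),t_*)$. Then
\[
\cE_\theta(v)\ge\cE_0(v)+t'\langle\sM[C]v,v\rangle\ge\tfrac12\cE_0(v)+\tfrac12t'(v^0)^T\Lambda v^0\ge\tfrac12(v^0)^T(\mu_0I+t'\Lambda)v^0 .
\]
By (\ref{schur}), $H(\theta)\preceq2\mu_0(\mu_0I+t'\Lambda)^{-1}$, and therefore
\[
H_{jj}(\theta)\le\frac{2\mu_0}{\mu_0+\lambda_jt(\theta)}+\frac{2\mu_0}{\lambda_jt_*}.
\]
The bound on $\bar H_j$ follows from $\pi^{-1}\int_0^\pi(y+t(\theta))^{-1}\mathrm d\theta=(y(y+4))^{-1/2}$ with $y=\mu_0/\lambda_j$.
\end{proof}

\subsection{Bounds on length and depth}

We can now prove the second main result.

\begin{theorem}
\label{thm-lower}
For every $\cC$ there are a uniform triangulation of the unit square, a layered coefficient of class $\cC$ with $\bar a=1$, and a load $f$ with the following property. For piecewise linear elements, every block triangular method of length at most $F(\cC)/20$ satisfies
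\[
\|\tilde u-u\|_A>\tfrac14\|u\|_A .
\]
\end{theorem}

\begin{proof}
Let $F=F(\cC)$ and $Q=\lfloor F/20\rfloor$. If $Q=0$, then $\tilde u=0$ and any nonzero load will do. Otherwise it is enough to consider length exactly $Q$, since a shorter method can be padded with zero solves.

\emph{The medium.} Choose a list with $\sum_j\sqrt{\lambda_j}\ge0.95F$, and put
\[
\Theta=\sum_{j=1}^N\bar H_j^{-1},\qquad\nu=2Q\sum_{s=0}^{2q-1}\sqrt{1+4/\mu_s}.
\]
As $\ell\to\infty$, Lemma \ref{lem-layers} gives $\liminf\sqrt{\mu_0}\,\Theta\ge0.95F$, while (\ref{gap}) gives $\sqrt{\mu_0}\,\nu\to4Q\le0.2F$. Since $0.95\,(8/17)^2>0.2$, we can fix $\ell$ so that
\begin{equation}
\nu<(8/17)^2\,\Theta .
\label{choice}
\end{equation}
Only the mesh parameter $n$ remains free.

\emph{The load.} Let $\se_1,\dots,\se_N$ be the unit vectors of $\R^N$, and let $j(k)\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$. Take the nodal load vector
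\[
f=\sum_{k=1}^{n-1}\sqrt{\omega_k}\ \se_{j(k)}\otimes\phi_0\otimes\chi_k,\qquad
\omega_k=\begin{cases}\bar H_{j(k)}^{-1},&k\le N,\\(N/n)\,\bar H_{j(k)}^{-2},&k>N.\end{cases}
\]
For continuous functions $y_1,\dots,y_N$ on $[0,\pi]$, Riemann sums give
\begin{equation}
\sum_k\omega_k\,y_{j(k)}(\theta_k)\ \longrightarrow\ \sum_{j=1}^N\Big(\frac{y_j(0)}{\bar H_j}+\frac1{\pi\bar H_j^2}\int_0^\pi y_j\,\mathrm d\theta\Big)\qquad(n\to\infty).
\label{riemann}
\end{equation}
By (\ref{separation}) the frequencies decouple, so
\begin{equation}
\mu_0\|u\|_A^2=\sum_k\omega_kH_{j(k)j(k)}(\theta_k)\ \longrightarrow\ 2\Theta .
\label{energy}
\end{equation}
For a continuous $N\times N$ matrix function $G$ on $[0,\pi]$, put $\|G\|_n^2=\sum_k\omega_k|G(\theta_k)\se_{j(k)}|^2$. Let $\|G\|_*^2$ be its limit, as given by (\ref{riemann}). Then $\|\cdot\|_*$ is a norm.

\emph{The transfer function of a method.} Given (\ref{method}), let $Z(C)$ be the unit lower triangular $Q\times Q$ matrix whose entries below the diagonal are the functions $-c_{\cdot\cdot}(C)$. Define
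\[
R(\theta)=\mu_0\,(Y\otimes\phi_0^T)(\sK[Z]+t(\theta)\sM[Z])^{-1}(B\otimes\phi_0).
\]
By (\ref{separation}), the coefficient of $\phi_0\otimes\chi_k$ in $\tilde u-u$ is $\mu_0^{-1}\sqrt{\omega_k}\,(R-H)(\theta_k)\se_{j(k)}$. From (\ref{schur}) and $H\preceq I$ we obtain
\begin{equation}
\mu_0\|\tilde u-u\|_A^2\ge\|R-H\|_n^2 .
\label{error}
\end{equation}

The matrix $\sM[Z]$ is block unit lower triangular. Hence $X=\sM[Z]^{-1}\sK[Z]$ is block lower triangular, with $Q$ diagonal blocks equal to $\sK[1]$ on $\cV$. So $R$ has the form required in Lemma \ref{lem-trace}, and the eigenvalues of $X$ are the numbers $\mu_s$, each repeated $Q$ times.

In particular, each entry of $R$ is a polynomial in $t$ of degree less than $2qQ$, divided by $\prod_s(t+\mu_s)^Q$. All possible differences $R-H$ therefore lie in one finite dimensional space, which is independent of $n$ and of the method. On that space the quadratic forms $\|\cdot\|_n^2$ converge to the positive definite form $\|\cdot\|_*^2$, and so the ratio of the two forms tends to $1$ uniformly. Since $2/16<(9/25)^2$, (\ref{energy}) and (\ref{error}) allow us to fix $n$ so that, for every method of length $Q$,
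\begin{equation}
\|\tilde u-u\|_A\le\tfrac14\|u\|_A\quad\Longrightarrow\quad\|R-H\|_*\le\tfrac9{25}\sqrt\Theta .
\label{close}
\end{equation}

\emph{The contradiction.} Suppose that some method satisfies the left side of (\ref{close}). Let $\Delta=\operatorname{diag}(\bar H_j^{-1})$. Since $H(0)=I$, the Cauchy--Schwarz inequality gives
\[
\tr(R(0)\Delta)\ge\Theta-\sum_j\frac{|(R-H)(0)\se_j|}{\bar H_j}\ge\Theta-\sqrt\Theta\,\|R-H\|_*\ge\tfrac{16}{25}\Theta .
\]
Since $H^2\preceq H$, we have $\pi^{-1}\int_0^\pi\|H\Delta\|_F^2\,\mathrm d\theta\le\Theta$. Hence
\[
\Big(\frac1\pi\int_0^\pi\|R\Delta\|_F^2\,\mathrm d\theta\Big)^{1/2}\le\sqrt\Theta+\|R-H\|_*\le\tfrac{34}{25}\sqrt\Theta .
\]
Lemma \ref{lem-trace}, applied to $R\Delta$, now yields $16^2\,\Theta^2\le34^2\,\nu\,\Theta$. This contradicts (\ref{choice}).
\end{proof}

The same argument bounds the depth. The result is a version, for our class of methods, of the classical bound by the square root of the condition number.

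\begin{proposition}
\label{prop-depth}
For any list from $\cC$, there is a layered problem as in Theorem \ref{thm-lower} on which every block triangular method of depth at most $\sqrt{\lambda_1}/20$, whatever its length, has $\|\tilde u-u\|_A>\frac14\|u\|_A$.
\end{proposition}

\begin{proof}
Let $Q=\lfloor\sqrt{\lambda_1}/20\rfloor$ now denote the depth. Forward substitution over the rounds shows that the entry $R_{11}$ is a rational function of $t$ with denominator $\prod_s(t+\mu_s)^Q$. It vanishes as $t\to\infty$, because $\sM[Z]$ is invertible. A companion matrix therefore represents $R_{11}$ in the form of Lemma \ref{lem-trace}, with each $\mu_s$ repeated $Q$ times.

Repeat the preceding proof with $j(k)=1$ for all $k$, with $N$ replaced by $1$ in the weights, and with $\Theta=\bar H_1^{-1}$. Inequality (\ref{error}) remains true when $R$ and $H$ are replaced by the scalars $R_{11}$ and $H_{11}$. Inequality (\ref{choice}) holds for large $\ell$ because $4Q<(8/17)^2\sqrt{\lambda_1}$. The rest is unchanged.
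\end{proof}

\section{Examples}
\label{sec-examples}

We now estimate $F(\cC)$ for three standard models. Each upper bound comes from (\ref{simple}), so it is attained by the iteration with $S$ a multiple of the identity. We write $\Xi_p$ for the polynomials of total degree at most $p\ge1$ in $m$ variables, whose dimension is $N=\binom{m+p}p$.

\subsection{Lognormal coefficients}

Let $\xi$ be a standard Gaussian vector in $\R^m$, let $\Xi=\Xi_p$, and let
\[
a(x,\xi)=\bar a(x)\exp\big(b(x)\cdot\xi-\tfrac12|b(x)|^2\big),\qquad|b(x)|\le\sigma .
\]
The function $b$ need only be measurable. Denote the local matrix by $C(b)$, and let $\cC=\{C(b):|b|\le\sigma\}$. Recall the Laguerre polynomials
\[
L_p^{(m)}(-y)=\sum_{i=0}^p\binom{m+p}{p-i}\frac{y^i}{i!}.
\]
The proof below uses the Gaussian shift, which is triangular in the degree. The related triangular structure of the Wick product was used for preconditioning in \cite{wan-yu}.

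\begin{theorem}
\label{thm-lognormal}
For this class,
\[
e^{-\sigma^2/2}L_p^{(m)}(-\sigma^2)\le F(\cC)\le L_p^{(m)}(-\sigma^2),
\]
and
\[
1+\frac{\sigma^2p}{m+1}\le\frac{L_p^{(m)}(-\sigma^2)}N\le\exp\Big(\frac{\sigma^2p}{m+1}\Big).
\]
There is also a problem of this class on which relative error $1/4$ requires depth greater than $\frac1{40}L_p^{(0)}(-4\sigma^2)^{1/2}$.
\end{theorem}

\begin{proof}
Let $T_b$ be the matrix of the shift $\psi\mapsto\psi(\cdot+b)$ on $\Xi_p$. Translating the Gaussian density gives $C(b)=T_b^TT_b$. Also $T_b^{-1}=T_{-b}$ and $T_b^2=T_{2b}$.

By rotation invariance, $\tr C(b)$ depends only on $|b|$, so we may take $b$ along the first axis. The monic Hermite polynomials satisfy $\mathit{He}_k(y+s)=\sum_i\binom kis^i\mathit{He}_{k-i}(y)$. Hence the normalized polynomial of degree $k$, shifted by $s$, has squared norm $\sum_i\binom kis^{2i}/i!=L_k^{(0)}(-s^2)$. Summing over multi-indices, and using $\sum_{|\alpha|\le p}\binom{\alpha_1}i=\binom{m+p}{p-i}$, we get
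\[
\tr C(b)=L_p^{(m)}(-|b|^2),\qquad\tr C(b)^{-1}=\|T_{-b}\|_F^2=L_p^{(m)}(-|b|^2).
\]
The upper bound on $F(\cC)$ follows from (\ref{simple}). The estimates for $L_p^{(m)}/N$ follow from
\[
\binom{m+p}{p-i}\Big/N=\frac{p(p-1)\cdots(p-i+1)}{(m+1)\cdots(m+i)} .
\]

Now take $|b|=\sigma$. The matrix $C(-b)^{-1}C(b)=T_bT_b^TT_b^TT_b$ is similar to $C(2b)$. By (\ref{fidelity}), every $S$ satisfies
\begin{equation}
\tr\big(S^{-1}C(b)+SC(-b)^{-1}\big)\ge2\tr C(2b)^{1/2}.
\label{pair}
\end{equation}
The Galerkin matrix of the square of a function dominates the square of its Galerkin matrix, so $C(2b)\succeq e^{-\sigma^2}C(b)^2$. Thus $\tr C(2b)^{1/2}\ge e^{-\sigma^2/2}\tr C(b)$. Add (\ref{pair}) to the same inequality for $-b$. The left side becomes the sum of the traces in (\ref{dual}) at $C(b)$ and $C(-b)$, and the lower bound on $F(\cC)$ follows.

Finally, the list $C(b),C(-b)$ has $\overline C\succeq\frac12C(b)$ and $\underline C\preceq2C(-b)$. Hence $\lambda_1\ge\frac14\|C(2b)\|_2\ge\frac14L_p^{(0)}(-4\sigma^2)$, and Proposition \ref{prop-depth} applies.
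\end{proof}

For fixed $\sigma>0$ and $p\to\infty$, Perron's formula \cite[Theorem 8.22.3]{szego} gives $L_p^{(0)}(-4\sigma^2)^{1/2}=\exp((2+o(1))\sigma\sqrt p)$. Up to a constant, this is a worst-case lower bound on the number of applications of any preconditioner $S\otimes K_0$ in a Krylov method, and each application consists of $N$ mean solves. When $p\le m$, the method of Section \ref{sec-method} reaches the same accuracy with at most $68\,e^{\sigma^2}N$ mean solves in total.

\subsection{Karhunen--Lo\`eve coefficients}

Next let
\[
a(x,\xi)=\bar a(x)\big(1+b(x)\cdot\xi\big),
\]
with independent variables $\xi_1,\dots,\xi_m$. This is the model of \cite{zlx}. In the following two cases $O(N)$ mean solves suffice for fixed accuracy, although the coefficient is not uniformly positive.

\begin{proposition}
\label{prop-kl}
{\rm(i)} Let the $\xi_k$ be uniform on $[-1,1]$, and let $\Xi$ be spanned by any finite set of tensor product Legendre polynomials. Let $0<\beta<1/2$. For the class defined by $\sum_k|b_k|\le1$ and $\max_k|b_k|\le\beta$,
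\[
F(\cC)\le\Big(\frac2{1-2\beta}\Big)^{1/(2\beta)}N .
\]
{\rm(ii)} Let the $\xi_k$ be standard Gaussian and $\Xi=\Xi_p$. For the class defined by $|b|\le1/(2\sqrt p)$, the local matrices are SPD and $F(\cC)\le\sqrt2\,N$.
\end{proposition}

\begin{proof}
In both cases $\tr C=N$ by symmetry. By (\ref{simple}), it remains to bound $\tr C^{-1}$.

(i) The function $\alpha=1+b\cdot\xi$ is positive almost everywhere, so $C$ is SPD, and
\[
(C^{-1})_{jj}=\max_{\psi\in\Xi}\int(2\psi\psi_j-\alpha\psi^2)\,\mathrm d\rho\le\int\frac{\psi_j^2}\alpha\,\mathrm d\rho .
\]
The weighted arithmetic--geometric mean inequality gives $\alpha\ge\prod_k(1+\xi_k\operatorname{sgn}b_k)^{|b_k|}$. A normalized Legendre polynomial $\psi$ of one variable satisfies $\psi(\cos\theta)^2\sin\theta\le4/\pi$, by the sharpened Bernstein inequality \cite{lorch}. Since $1-\cos\theta\ge(\theta/\pi)^2$,
\[
\frac12\int_{-1}^1\frac{\psi(y)^2}{(1\pm y)^\beta}\,\mathrm dy\le\frac2\pi\int_0^\pi(\theta/\pi)^{-2\beta}\,\mathrm d\theta=\frac2{1-2\beta}=:c_\beta .
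\]
By H\"older's inequality, the same integral with exponent $|b_k|$ is at most $c_\beta^{|b_k|/\beta}$. Multiplying over $k$ gives $(C^{-1})_{jj}\le c_\beta^{1/\beta}$.

(ii) Assume $b\ne0$ and put $y=1/|b|\ge2\sqrt p$. After a rotation of $\xi$, the matrix $C$ is a direct sum of matrices $I+y^{-1}J_k$ with $k\le p+1$. Here $J_k$ is the Hermite Jacobi matrix of order $k$, and $\det(yI+J_k)=\mathit{He}_k(y)$. The ratios $\varrho_k=\mathit{He}_k(y)/\mathit{He}_{k-1}(y)$ satisfy $\varrho_1=y$ and $\varrho_{k+1}=y-k/\varrho_k$. By induction, $\varrho_k\ge y/2$ for $k\le p+1$. All the blocks are therefore SPD, and
\[
\tr(I+y^{-1}J_k)^{-1}=\frac{y\,\mathit{He}_k'(y)}{\mathit{He}_k(y)}=\frac{yk}{\varrho_k}\le2k .
\]
Hence $\tr C^{-1}\le2N$.
\end{proof}

In case (i) the coefficient may degenerate at a corner of the parameter cube, and $\beta=1/3$ gives $F(\cC)<15N$. In case (ii) the local matrices lose definiteness when $|b|$ reaches the reciprocal of the largest zero of $\mathit{He}_{p+1}$. That zero is asymptotic to $2\sqrt p$ \cite[\S6.32]{szego}, so the result covers asymptotically the whole range of variances for which the local matrices are positive definite.

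\section{Conclusions}

For stochastic Galerkin diffusion systems with positive definite local matrices, the worst-case number of mean solves at fixed accuracy is the quantity $F(\cC)$, up to absolute constants. A randomized block triangular iteration attains it. A layered medium shows that no block triangular method improves on it, and a minimax identity connects the two bounds. For lognormal coefficients of fixed variance with $p=O(m)$, the optimal cost is a bounded number of solves per mode, while the cost of block diagonal preconditioning grows faster than any power of $p$. We have not determined whether the factor $\ln(1/\varepsilon)$ in the upper bound is always necessary, or whether the optimal number of mean solves can be combined in general with nearly linear local work.

\end{document}
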